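# A Short Elementary Proof of the ESDU Inner Bound for the IM/DD Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The downlink of an optical wireless system with intensity modulation and direct detection (IM/DD) is commonly described by a peak-constrained Gaussian broadcast channel (BC). For two users, Zhang and Chaaban obtained a computable capacity inner bound from evenly-spaced discrete uniform (ESDU) inputs. Their proof relies twice on the entropy power inequality and imports three single-user bounds. This paper gives a short proof of the full inner bound from the superposition coding theorem and elementary properties of entropy. One use of the entropy power inequality is removed, because the bound it produces is always weaker than the better of two classical bounds. The other is replaced by a one-dimensional change of variables. The resulting rate region contains the original one and is strictly larger for some parameters.

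## I. Introduction

An optical wireless link with intensity modulation and direct detection (IM/DD) is commonly described by a Gaussian channel whose input is confined to an interval. The optimal input of the point-to-point (P2P) channel is discrete [1], and analytical capacity bounds are given in [2]–[4]. For the broadcast channel (BC), which describes the downlink, inner and outer bounds were developed in [5]. The obstacle to using discrete inputs in such bounds is that their rates involve entropies of Gaussian mixtures.

Zhang and Chaaban [6] dealt with this obstacle for the evenly-spaced discrete uniform distribution (ESDU). They bounded its P2P rate from below by a function $\mathsf F$ and from above by a function $\mathsf G$, and deduced a computable inner bound for the two-user BC [6, Thm. 1]. Later, Yang, Li and Wang [7] superposed a discrete and a continuous uniform signal, and Shao and Qiu [8] studied discrete signaling under an average power constraint. These works establish different rate regions, and we know of no other proof of [6, Thm. 1].

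The proof in [6] imports the continuous-input lower bound of [2], the upper bound of [3], [4], and a lower bound of Dytso, Tuninetti and Devroye [9]. It depends on the entropy power inequality (EPI) twice. The first use is inside [2]. The second is in the derivation of $\mathsf G$, where dithering, the chain rule and the EPI yield an implicit inequality that is then solved for the rate.

In this paper, we prove the same theorem without invoking the EPI or any of the imported bounds. There are three simplifications.

1. *The derivation of $\mathsf G$ is unnecessary.* The facts $2\pi e>12$ and $x^2-y^2=(x-y)(x+y)$ show that its EPI-based term always exceeds the smaller of the variance bound and McKellips' bound [3].
2. *One relation serves two purposes.* The identity that gives the weak user's rate also gives the dithering term of $\mathsf F$, after one data-processing step.
3. *The classical bounds need only a few lines.* McKellips' bound follows from one integration by parts. The continuous-input lower bound, which is the only instance of the EPI still needed, follows from one scalar change of variables.

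Several ingredients come from earlier work. The transmission scheme is that of [6]. The use of Fano's inequality, uniform dithering and linear estimation for evenly-spaced inputs goes back to Ozarow and Wyner [10]. Our Fano and Jensen steps in Appendix B are those of [6], [10] and [9], and the entropy difference in our dithering step also appears in [7, Thm. 1]. The test density for McKellips' bound is from [4], whose Appendix A contains a related integration by parts. The change of variables is a specialization and rearrangement of Rioul's proof of the EPI [11].

Sec. II fixes the model. Sec. III states the P2P bounds and proves the inner bound. Sec. IV gives a numerical example, and Sec. V concludes. The P2P bounds are proved in the appendices.

*Notations:* Logarithms are to base 2, and $c\triangleq\sqrt{2\pi e}$. The symbols $I$, $h$, $\mathbb E$ and $\mathbb V$ stand for mutual information, differential entropy, expectation and variance. We write $H$ for entropy, and $H(p)$ for the binary entropy function. The standard Gaussian distribution function is $\Phi$, and $\mathsf Q=1-\Phi$. For $A>0$ and $K\ge2$, $\mathsf{ESDU}(A,K)$ is the uniform distribution on $\{0,\Delta,\dots,(K-1)\Delta\}$, where $\Delta=\frac{A}{K-1}$. The point mass at zero is $\mathsf{ESDU}(0,1)$.

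## II. Channel Model and Objective

The two-user peak-constrained Gaussian BC is

$$Y_i=X+Z_i,\qquad i=1,2, \tag{1}$$

where $X\in[0,A]$, the noise $Z_i\sim\mathcal N(0,\sigma_i^2)$ is independent of $X$, and $0<\sigma_1<\sigma_2$. Receiver $i$ decodes a private message of rate $R_i$. A rate pair is called achievable if it belongs to the capacity region, which is closed by definition.

As in [6], the starting point is the superposition coding theorem for degraded BCs [12, Ch. 5]. If $(W,X)$ takes finitely many values, is independent of the noise, and satisfies $X\in[0,A]$, then every pair with

$$0\le R_1\le I(X;Y_1|W),\qquad 0\le R_2\le I(W;Y_2) \tag{2}$$

is achievable. Our objective is to pass from (2) to the explicit region of [6] by elementary means.

## III. Transmission Scheme and Achievable Rate

For a bounded input $X$ and independent noise $Z\sim\mathcal N(0,\sigma^2)$, write

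$$J_\sigma(X)\triangleq I(X;X+Z)=h(X+Z)-\log(c\sigma).$$

If $S$ and $U$ are bounded and $S,U,Z$ are independent, then

$$J_\sigma(S+U)-J_\sigma(U)=I(S;S+U+Z)\le J_\sigma(S). \tag{3}$$

Indeed, both sides of the equality are $h(S+U+Z)-h(U+Z)$. The inequality is data processing, since $U$ is extra noise added to $S+Z$. This is the familiar submodularity of the entropy of sums; see, e.g., [13].

Fix integers $K_1,K_2\ge1$ with $K=K_1K_2\ge2$, and put

$$\Delta=\frac{A}{K-1},\qquad A_1=(K_1-1)\Delta=\frac{(K_1-1)A}{K_1K_2-1}.$$

Following [6], let $X_1\sim\mathsf{ESDU}(A_1,K_1)$, and let $X_2$ be independent of $X_1$ and uniform on $\{jK_1\Delta:0\le j<K_2\}$. Division with remainder shows that $X=X_1+X_2\sim\mathsf{ESDU}(A,K)$. With $W=X_2$, the equality in (3) turns (2) into

$$0\le R_1\le J_{\sigma_1}(X_1),\qquad 0\le R_2\le J_{\sigma_2}(X)-J_{\sigma_2}(X_1). \tag{4}$$

It remains to bound $J_\sigma$ for an ESDU input.

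### A. Useful P2P Rate Bounds

The first lemma collects the classical bounds [2]–[4].

**Lemma 1 (Bounded and continuous uniform inputs).** *Every random variable $X\in[0,A]$ satisfies*

$$J_\sigma(X)\le\min\Bigl\{\frac12\log\Bigl(1+\frac{\mathbb V[X]}{\sigma^2}\Bigr),\ \log\Bigl(1+\frac{A}{c\sigma}\Bigr)\Bigr\}. \tag{5}$$

*If $X$ is uniform on $[0,A]$, then $\underline C(A,\sigma)\le J_\sigma(X)\le\mathsf E(A,\sigma)$, where*

$$\underline C(A,\sigma)=\frac12\log\Bigl(1+\frac{A^2}{c^2\sigma^2}\Bigr),$$

$$\mathsf E(A,\sigma)=\min\Bigl\{\frac12\log\Bigl(1+\frac{A^2}{12\sigma^2}\Bigr),\ \log\Bigl(1+\frac{A}{c\sigma}\Bigr)\Bigr\}. \tag{6}$$

*Proof:* See Appendix A. ∎

The definition of $\mathsf E$ in [6] has a third term, $\frac12\log(1+\frac{A^2}{4\sigma^2})$. It exceeds the first term of (6), so the two definitions agree.

**Lemma 2 (ESDU rate lower bound).** *Let $X\sim\mathsf{ESDU}(A,K)$ with $K\ge2$ and $\Delta=\frac A{K-1}$. Then*

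$$J_\sigma(X)\ge\mathsf F(A,K,\sigma)\triangleq\max\{\mathsf F_1,\mathsf F_2,\mathsf F_3\},$$

*where, with $\xi=\frac{2(K-1)}{K}\mathsf Q\bigl(\frac{\Delta}{2\sigma}\bigr)$,*

$$
\begin{aligned}
\mathsf F_1&=\log K-H(\xi)-\xi\log(K-1),\\
\mathsf F_2&=\underline C(K\Delta,\sigma)-\mathsf E(\Delta,\sigma),\\
\mathsf F_3&=-\log\Bigl(\frac{\sqrt{e/2}}{K^2}\sum_{i,j=1}^K e^{-(i-j)^2\Delta^2/(4\sigma^2)}\Bigr).
\end{aligned}
$$

*Proof:* See Appendix B. ∎

The upper bound of [6], where $\log K$ is written $H(K)$, is

$$\mathsf G(A,K,\sigma)=\min\Bigl\{\log K,\ \frac12\log\Bigl(1+\frac{A^2}{4\sigma^2}\Bigr),\ \log\Bigl(1+\frac A{c\sigma}\Bigr),\ \mathsf G'\Bigr\}, \tag{7}$$

with the EPI-based term

$$\mathsf G'=\frac12\log\Bigl(2^{2\mathsf E(K\Delta,\sigma)}-\frac{\Delta^2}{c^2\sigma^2}\Bigr).$$

We compare it with what (5) and $H(X)=\log K$ give directly:

$$\mathsf G^*(A,K,\sigma)\triangleq\min\Bigl\{\log K,\ \frac12\log\Bigl(1+\frac{(K^2-1)\Delta^2}{12\sigma^2}\Bigr),\ \log\Bigl(1+\frac A{c\sigma}\Bigr)\Bigr\}.$$

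**Lemma 3 (ESDU rate upper bound).** *Let $X\sim\mathsf{ESDU}(A,K)$ with $K\ge2$. Then*

$$J_\sigma(X)\le\mathsf G^*(A,K,\sigma)\le\mathsf G(A,K,\sigma).$$

*Moreover, $\mathsf G^*<\mathsf G'$.*

*Proof:* See Appendix C. ∎

A one-point input has rate zero, so we set $\mathsf F=\mathsf G=\mathsf G^*=0$ at $(0,1,\sigma)$.

### B. BC Achievable Rate Region

**Theorem 1 (The inner bound of [6]).** *Consider the BC (1). Let $K_1,K_2\ge1$ be integers with $K_1K_2\ge2$, and let $A_1=\frac{(K_1-1)A}{K_1K_2-1}$. The ESDU scheme achieves every nonnegative pair $(R_1,R_2)$ with*

$$
\begin{aligned}
R_1&\le\mathsf F(A_1,K_1,\sigma_1),\\
R_2&\le\mathsf F(A,K_1K_2,\sigma_2)-\mathsf G(A_1,K_1,\sigma_2).
\end{aligned}
$$

*The same holds with $\mathsf G^*$ in place of $\mathsf G$.*

*Proof:* In (4), apply Lemma 2 to $J_{\sigma_1}(X_1)$ and $J_{\sigma_2}(X)$, and Lemma 3 to $J_{\sigma_2}(X_1)$. If $K_1=1$, the terms involving $X_1$ and their bounds are all zero. ∎

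**Remark 1.** The condition $K_1K_2\ge2$ is also part of the scheme in [6]. If $K_1=K_2=1$, no information is sent and $A_1$ is undefined.

**Remark 2.** Whenever $K_1\ge2$ and $\mathsf G'$ attains the minimum in $\mathsf G(A_1,K_1,\sigma_2)$, Lemma 3 shows that $\mathsf G^*$ gives a strictly larger bound on $R_2$.

## IV. Numerical Results

Table I illustrates Remark 2 in a setting from [6, Fig. 2(a)]: $A=10^{1.5}$, $\sigma_1=1$, $\sigma_2=2$ and $K_1K_2=12$. Here $\mathsf F(A,12,\sigma_2)\approx2.150$, and $\mathsf G$ and $\mathsf G^*$ are evaluated at $(A_1,K_1,\sigma_2)$. The shorter argument gives a small gain in three of the four rows. No proof depends on these values.

**Table I.** Bounds in bits per transmission, rounded to three decimals.

| $(K_1,K_2)$ | $R_1$ | $\mathsf G$ | $\mathsf G^*$ | $R_2$ using $\mathsf G$ | $R_2$ using $\mathsf G^*$ |
|---|---|---|---|---|---|
| (2, 6) | 0.615 | 0.300 | 0.300 | 1.849 | 1.849 |
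| (3, 4) | 1.138 | 0.640 | 0.625 | 1.510 | 1.525 |
| (4, 3) | 1.527 | 0.931 | 0.921 | 1.219 | 1.229 |
| (6, 2) | 2.087 | 1.412 | 1.406 | 0.738 | 0.743 |

## V. Conclusions and Open Questions

The ESDU inner bound for the two-user peak-constrained Gaussian BC follows from superposition coding and a few elementary entropy estimates. Its EPI-based upper bound can be replaced by classical bounds with no loss of rate.

The lower bound is still a maximum of three expressions, each with its own short proof. It would be useful to find one simple expression that dominates all three. Another question is how to treat nonuniform inputs under an additional average constraint, for which (3) and (5) remain valid.

## Appendix A: Proof of Lemma 1

All quantities in Lemmas 1–3 are unchanged when $X$, $A$ and $\sigma$ are scaled together. In all appendices we therefore take $\sigma=1$, and write $Y=X+Z$ and $J(X)=h(Y)-\log c$.

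*Upper bounds.* The first bound in (5) holds because a Gaussian maximizes entropy for a given variance.

For the second, let $s(y)=\max\{y-A,0\}+\min\{y,0\}$ be the signed overshoot of $y$ beyond $[0,A]$. Apart from the two corners, $s'$ is the indicator of $y\notin[0,A]$. Since $X\in[0,A]$, the value $s(Y)$ lies between $0$ and $Z$. Gaussian integration by parts, conditionally on $X$, then gives

$$\mathbb E[s(Y)^2]\le\mathbb E[Z\,s(X+Z)]=\mathbb E[s'(Y)].$$

Thus $w=e^{(s'-s^2)/2}$ satisfies $\mathbb E[\log w(Y)]\ge0$, and $\int w=A+\sqrt e\sqrt{2\pi}=A+c$. The relative entropy of the law of $Y$ with respect to the density $w/(A+c)$ is nonnegative, so

$$h(Y)\le\log(A+c)-\mathbb E[\log w(Y)]\le\log(A+c).$$

This proves (5). Substituting $\mathbb V[X]=A^2/12$ gives the bound $\mathsf E$ for a uniform input.

*Lower bound.* Realize the uniform input as $X=A\Phi(N)$, where $N\sim\mathcal N(0,1)$ is independent of $Z$. Put

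$$a=A/c,\qquad T=N+aX.$$

Both $X$ and $T$ are strictly increasing functions of $N$, so $J(X)=I(T;Y)=h(T)-h(T|Y)$.

The derivative of $T$ with respect to $N$ is $1+a^2e^{(1-N^2)/2}$. The function $u\mapsto\log(1+a^2e^u)$ is convex, and $\mathbb E[1-N^2]=0$. A change of variables and Jensen's inequality therefore give

$$h(T)=\log c+\mathbb E\bigl[\log\bigl(1+a^2e^{(1-N^2)/2}\bigr)\bigr]\ge\log c+\log(1+a^2).$$

On the other hand, $T-aY=N-aZ\sim\mathcal N(0,1+a^2)$, so

$$h(T|Y)\le h(T-aY)=\log c+\tfrac12\log(1+a^2).$$

Subtracting yields $J(X)\ge\frac12\log(1+a^2)=\underline C(A,1)$. ∎

## Appendix B: Proof of Lemma 2

*The bound $\mathsf F_1$.* Rounding $Y$ to the nearest input point fails with probability $\mathsf Q(\Delta/2)$ at each of the two endpoints, and $2\mathsf Q(\Delta/2)$ at each other point. The average is $\xi$, so Fano's inequality gives $J(X)=\log K-H(X|Y)\ge\mathsf F_1$.

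*The bound $\mathsf F_2$.* Let $U$ be uniform on $[0,\Delta]$ and independent of $(X,Z)$. Then $X+U$ is uniform on $[0,K\Delta]$. By (3) and Lemma 1,

$$J(X)\ge J(X+U)-J(U)\ge\mathsf F_2.$$

*The bound $\mathsf F_3$.* Let $f$ be the density of $Y$, and let $Y'$ be an independent copy of $Y$. Then $\int f^2$ is the density of $Y-Y'$ at zero. This difference is an equal-weight mixture of the laws $\mathcal N((i-j)\Delta,2)$, $1\le i,j\le K$. By Jensen's inequality,

$$h(Y)\ge-\log\int f^2=-\log\Bigl(\frac1{K^2\sqrt{4\pi}}\sum_{i,j=1}^Ke^{-(i-j)^2\Delta^2/4}\Bigr).$$

Subtracting $\log c$ gives $J(X)\ge\mathsf F_3$, since $c/\sqrt{4\pi}=\sqrt{e/2}$. ∎

## Appendix C: Proof of Lemma 3

Since $K\ge2$, the variance of $X$ satisfies

$$v=\frac{(K^2-1)\Delta^2}{12}=\frac{K+1}{K-1}\cdot\frac{A^2}{12}\le\frac{A^2}4.$$

Hence (5) and $J(X)\le H(X)$ give $J(X)\le\mathsf G^*$, and $\mathsf G^*$ is at most each of the first three terms in (7).

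By (6), $2^{2\mathsf G'}$ is the smaller of the two left-hand sides below. Using $c^2>12$ in the first line and $K\Delta=A+\Delta$ in the second,

$$
\begin{aligned}
1+\frac{K^2\Delta^2}{12}-\frac{\Delta^2}{c^2}&>1+v,\\
\Bigl(1+\frac{K\Delta}c\Bigr)^2-\frac{\Delta^2}{c^2}&=\Bigl(1+\frac Ac\Bigr)\Bigl(1+\frac{A+2\Delta}c\Bigr)>\Bigl(1+\frac Ac\Bigr)^2.
\end{aligned}
$$

Both final expressions are at least $2^{2\mathsf G^*}$. Thus $\mathsf G^*<\mathsf G'$, and so $\mathsf G^*\le\mathsf G$. ∎
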